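\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}{Fact}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\cls}{\mathcal{C}}
\newcommand{\e}{\mathrm{e}}

\title{Deterministic Reconstruction of 2-Degenerate Graphs Takes\\
$\Theta(\log^2 n)$ Connected Components Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A connected components (CC) oracle receives a set of vertices of a hidden $n$-vertex graph and reports the components of the subgraph that they induce. Harviainen and Parviainen showed that $\OO(\log^2 n)$ such queries reconstruct any graph of bounded degeneracy, while their adaptive lower bound does not grow with $n$. We prove that deterministic algorithms need both logarithms. Our bounds on the worst-case query complexity of adaptive deterministic algorithms are the following.
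\begin{enumerate}
\item For degeneracy at most $d$, where $2\le d\le n/2$, it is $\Omega(d^2\log n\log(n/d)/\log d)$ and $\OO(d^2\log^2(n/d))$. In particular, it is $\Theta(\log^2 n)$ for every fixed $d\ge 2$.
\item For graphs whose subgraphs all have at most $1+1/\ell$ edges per vertex, where $3\le \ell\le n$, it is $\Theta(\log^2 n/\log \ell)$.
\item For maximum degree at most $\Delta$, where $3\le\Delta\le n/2$, it is $\Omega(\Delta^2\log n/\log\Delta)$ and $\OO(\Delta^2\log(n/\Delta))$.
\end{enumerate}
\end{abstract}

\section{Introduction}

In \textsc{Graph Reconstruction}, an algorithm knows the vertices of a \emph{hidden graph} and must find its edges by querying an oracle. The number of queries needed has been studied for oracles that detect edges~\cite{AC}, count edges~\cite{GK}, report distances~\cite{KMZ}, count connected components~\cite{BMSX}, or return a maximal independent set (MIS)~\cite{KOT,MS}.

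Harviainen and Parviainen~\cite{HP} introduced the \emph{connected components} (CC) \emph{oracle}, which strengthens the separation tests used for learning Markov networks. It partitions a queried vertex set into the components of the induced subgraph. They showed that $\OO(\log n)$ queries suffice for $n$-vertex graphs of bounded maximum degree or bounded treewidth. For degeneracy $d$, their algorithms pay a second logarithm: they use $\OO(d^2\log^2 n)$ queries with randomization and $\OO(d^3\log n\log(n/d))$ without it. The reason is that they learn the edges at the low-degree half of the vertices, discard that half, and start over.

Starting over looks wasteful, because one expects each phase to reveal much about the vertices that it leaves behind. The known lower bounds do not rule out a large saving. For adaptive algorithms they are $\Omega(d^2)$ for degeneracy $d$ and $\Omega(\Delta^2)$ for maximum degree $\Delta$, regardless of $n$~\cite{HP}. Plain counting does not help, since a graph of bounded degeneracy is described by $\OO(n\log n)$ bits and a single answer can carry $\Theta(n\log n)$ bits. For the MIS oracle, Michel and Scott~\cite{MS} proved an adaptive lower bound of $\Omega(\Delta^2\log(n/\Delta)/\log\Delta)$. Harviainen and Parviainen remarked that this proof does not seem to transfer, and asked whether the gaps for the CC oracle can be narrowed.

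\medskip\noindent
{\bf Our contributions.} For deterministic algorithms, we close the gaps for degeneracy and maximum degree up to a logarithm of the parameter. Tables~\ref{table:ub} and~\ref{table:lb} list the results.

The main result is that the second logarithm cannot be removed. Degeneracy $d\ge2$ forces $\Omega(d^2\log n\log(n/d)/\log d)$ queries (Theorem~\ref{thm:degeneracy}), so the deterministic algorithm of~\cite{HP} is optimal up to a constant factor for every fixed $d\ge 2$. Forests, which are the case $d=1$, take only $\Theta(\log n)$ queries. We also determine the transition between these two cases. If every subgraph has at most $1+1/\ell$ edges per vertex, where $3\le\ell\le n$, then the complexity is $\Theta(\log^2 n/\log\ell)$ (Theorems~\ref{thm:near_ub} and~\ref{thm:near_lb}).

For maximum degree $\Delta\ge3$, we prove that $\Omega(\Delta^2\log n/\log\Delta)$ queries are needed (Theorem~\ref{thm:degree}). To show that our bounds are nearly tight, we reduce the cubic dependence on $\Delta$ and $d$ in the deterministic upper bounds of~\cite{HP} to a quadratic one (Theorem~\ref{thm:ub}). For $\Delta\le\sqrt n$, non-adaptive deterministic algorithms can save at most a factor $\OO(\log\Delta)$ over the cubic bound (Corollary~\ref{cor:nonadaptive}). We make no claim about the optimality of the randomized algorithms of~\cite{HP}.

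\begin{table}[t]
\centering
\caption{Upper bounds for adaptive deterministic algorithms that know the parameter, for $d,\Delta\le n/2$ and $3\le\ell\le n$. The query sets are obtained by the probabilistic method.}\label{table:ub}
\smallskip
\begin{tabular}{llll}
\toprule
Result & Hidden graph & Complexity & Previously~\cite{HP}\\
\midrule
Theorem~\ref{thm:ub} & degeneracy $d$ & $\OO(d^2\log^2(n/d))$ & $\OO(d^3\log n\log(n/d))$\\
Theorem~\ref{thm:ub} & maximum degree $\Delta$ & $\OO(\Delta^2\log(n/\Delta))$ & $\OO(\Delta^3\log(n/\Delta))$\\
Theorem~\ref{thm:near_ub} & $\ell$-near-forest & $\OO(\log^2 n/\log\ell)$ & $\OO(\log^2 n)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[t]
\centering
\caption{Lower bounds for deterministic algorithms, for $2\le d\le n/2$, $3\le\Delta<n$, and $3\le\ell\le n$. The previous bounds were $\Omega(d^2)$ and $\Omega(\Delta^2)$~\cite{HP}.}\label{table:lb}
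\smallskip
\begin{tabular}{lllc}
\toprule
Result & Hidden graph & Complexity & Adaptive\\
\midrule
Theorem~\ref{thm:degeneracy} & degeneracy $d$ & $\Omega(d^2\log n\log(n/d)/\log d)$ & yes\\
Theorem~\ref{thm:near_lb} & $\ell$-near-forest & $\Omega(\log^2 n/\log\ell)$ & yes\\
Theorem~\ref{thm:degree} & maximum degree $\Delta$ & $\Omega(\Delta^2\log n/\log\Delta)$ & yes\\
Corollary~\ref{cor:nonadaptive} & maximum degree $\Delta$ & $\Omega(\min\{n^2,\Delta^3\log n/\log\Delta\})$ & no\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent
{\bf Techniques and their origins.} We show that every deterministic algorithm can be forced to start over. Given the algorithm, we build a sparse graph $H$ with an independent set $U$ of linear size, such that in each of the first $\Omega(\log n)$ queries, all queried vertices of $U$ lie in one component. We call this a \emph{mask}. Any graph can then be planted on $U$ without changing those answers. The algorithm is left with an untouched instance on a constant fraction of the vertices, and this can be repeated $\Omega(\log n)$ times.

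Several ingredients come from earlier work. Black et al.~\cite{BMSX} hide one edge from non-adaptive queries behind common neighbors of its ends, whereas a mask hides a whole instance from adaptive queries. Cliques are used to limit the information in an answer in~\cite{HP,KOT,MS}. Cutting the list of queries that contain a vertex into short pieces is the idea behind the proofs of Ruszink\'o~\cite{Rus} and F\"uredi~\cite{Fur} of the D'yachkov--Rykov bound~\cite{DR} for cover-free families. A graph in which prescribed sets are connected is known as a hypergraph support; see, e.g.,~\cite{RS}. Our algorithms combine the peeling of~\cite{HP} with the two-stage approach to group testing of De Bonis et al.~\cite{DGV}.

\section{Notation and Preliminaries}

Graphs are simple and undirected, $\log$ has base $2$, and $[t]=\{1,\dots,t\}$. The parameters $d,\Delta,\ell,p,r,s$ are integers, and all constants in asymptotic notation are absolute. We write $K_S$ for the complete graph on $S$, and $G\cup H$ for the graph with the vertices and edges of both $G$ and $H$. A \emph{path through} a set is a path with exactly that vertex set. By convention, the empty set lies in one component of any graph.

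A graph is \emph{$d$-degenerate} if its vertices can be deleted one at a time so that each has degree at most $d$ when it is deleted. We call a graph an \emph{$\ell$-near-forest} if every set of $x$ vertices spans at most $(1+1/\ell)x$ edges. For $\ell\ge3$, all subgraphs of such a graph have average degree below $3$, so the graph is $2$-degenerate.

The answer to a \emph{query} $Q\subseteq V$ on a hidden graph $G=(V,E)$ is the partition of $Q$ into the components of $G[Q]$. After some queries, $G^+$ denotes the graph of all pairs that no answer has placed in different components. It contains $G$, and we call its other edges \emph{false}.

For a graph class $\cls$, let $D(\cls,n)$ be the least worst-case number of queries of an adaptive deterministic algorithm that reconstructs every $n$-vertex graph in $\cls$. The algorithm knows $\cls$, and its running time is not restricted. All our classes contain the graphs with at most one edge and are closed under isomorphism and under adding isolated vertices. Hence $D(\cls,n)$ is nondecreasing in $n$ and positive for $n\ge2$. In lower bounds we may therefore assume that $n$ exceeds any absolute constant.

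We use the estimate $\sum_{j\le b}\binom aj\le(\e a/b)^b$ for $1\le b\le a$, and the following known bound.

\begin{fact}[{\cite[Theorem 21]{HP}}]\label{fact:square}
For $1\le p<n$, reconstructing $n$-vertex graphs of maximum degree at most $p$ takes $\Omega(p^2)$ queries. The same thus holds for $p$-degenerate graphs.
\end{fact}

\section{Algorithms}

We first prove the upper bounds against which the lower bounds will be measured.

\subsection{Bounded Maximum Degree and Degeneracy}

The deterministic query sets of~\cite{HP} remove all false edges at a vertex of low degree. We save a factor of the degree by letting a few of them survive until a second round.

\begin{lemma}\label{lem:low}
Let $1\le p\le n$. In any hidden $n$-vertex graph, a deterministic algorithm with $\OO(p^2\log(2n/p))$ queries finds a set $S$ that contains all vertices of degree at most $p$, together with all edges incident with $S$.
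\end{lemma}
\begin{proof}
In this proof, a random set contains each vertex independently with probability $1/(2p)$. Consider a vertex $u$ and disjoint sets $W,Y\subseteq V\setminus\{u\}$ with $|W|\le p$ and $|Y|=p$. A random set contains $u$, avoids $W$, and meets $Y$ with probability at least
\[
\frac1{2p}\cdot\frac12\cdot(1-\e^{-1/2})\ge\frac1{12p}.
\]
There are at most $(\e n/p)^{3p}$ triples $(u,W,Y)$. By the union bound, some family of $\OO(p^2\log(2n/p))$ sets has such a member for every triple. We query this family.

Let $S$ consist of the vertices of degree less than $2p$ in $G^+$. If $u$ has degree at most $p$ in $G$, then taking $W=N_G(u)$ shows that fewer than $p$ false edges are incident with $u$. Thus $u\in S$.

Consider the at most $2pn$ ordered pairs $(u,v)$ with $u\in S$ and $uv\in E(G^+)$. A query \emph{settles} $(u,v)$ if it contains $u$ and $v$ but no other $G^+$-neighbor of $u$. In that case $uv\in E$ exactly when $u$ is not a singleton in the answer. A random set settles a given pair with probability at least $1/(8p^2)$, so there is always a query that settles this fraction of the remaining pairs. After $\lceil 8p^2\ln(n/p)\rceil$ such queries, at most $2p^2$ pairs remain, and we query them individually.
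\end{proof}

\begin{theorem}\label{thm:ub}
Let $1\le\Delta,d\le n/2$. There are adaptive deterministic algorithms that reconstruct graphs of maximum degree at most $\Delta$ with $\OO(\Delta^2\log(n/\Delta))$ queries, and $d$-degenerate graphs with $\OO(d^2\log^2(n/d))$ queries.
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:low} with $p=\Delta$. For the second, while more than $4d$ vertices remain, apply the lemma to them with $p=4d$ and discard $S$. The remaining graph always has average degree at most $2d$, so each iteration discards at least half of its vertices. Hence there are $\OO(\log(n/d))$ iterations. Finally, query all pairs among the at most $4d$ vertices left.
\end{proof}

\subsection{Near-Forests}

In a near-forest, one phase can discard much more than half of the vertices.

\begin{theorem}\label{thm:near_ub}
For $3\le\ell\le n$, there is an adaptive deterministic algorithm that reconstructs $\ell$-near-forests with $\OO(\log^2 n/\log\ell)$ queries.
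\end{theorem}
\begin{proof}
There is a family of $\OO(\log n)$ sets such that, for every pair $u,v$ and every set $W$ of at most two other vertices, some member contains $u,v$ and avoids $W$. (This is a $2$-Query-Scheme of~\cite{HP}.) Indeed, a uniformly random set works with probability at least $1/16$ for each of the at most $n^4$ choices. We query this family.

Let $C$ be the $2$-core of $G$, obtained by repeatedly deleting vertices of degree at most one. Let $B$ be the set of vertices of degree at least three in $C$. If $C$ has $x$ vertices, then summing its degrees gives $2x+|B|\le2(1+1/\ell)x$. Thus $|B|\le2n/\ell$.

If $uv$ is a false edge, then no set of at most two other vertices separates $u$ from $v$ in $G$. By Menger's theorem, $G$ has three internally disjoint $u$--$v$ paths. Their union lies in $C$, so $u,v\in B$. It follows that the $2$-core of $G^+$ is $C$ together with the false edges, and that its vertices of degree at least three are exactly $B$. We can therefore compute $B$ from $G^+$, and we know all edges of $G$ that are not inside $B$.

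We recurse on $G[B]$. The number of phases is at most $1+\log n/\log(\ell/2)$, which is $\OO(\log n/\log\ell)$.
\end{proof}

On a forest, this algorithm stops after one phase. Conversely, $\log n$ queries are needed to tell apart the $n$ spanning stars on $n\ge3$ vertices, as every query has at most two possible answers on them. Forests thus take $\Theta(\log n)$ queries.

\section{Lower Bounds}

Throughout this section, algorithms are deterministic. We let an algorithm continue with empty queries once it has halted or has received answers that fit no graph of its class. Its first $t$ queries are then defined for every sequence of answers.

\subsection{Masks}

\begin{definition}[Mask]
Let $H$ be a graph on $V$ and let $U\subseteq V$. The pair $(H,U)$ is a \emph{$t$-mask} for an algorithm if, for each of the first $t$ queries $Q$ that the algorithm makes on $H$, the set $Q\cap U$ lies in one component of $H[Q]$.
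\end{definition}

Adding edges inside $U$ changes none of these $t$ answers, and by induction it changes none of these $t$ queries. This leads to a recurrence.

\begin{lemma}\label{lem:recursion}
Suppose that every algorithm on $n$ vertices has a $t$-mask $(H,U)$ such that $|U|\ge n'\ge2$, the set $U$ is independent in $H$, and $H\cup G'\in\cls$ for every graph $G'\in\cls$ on $U$. Then $D(\cls,n)\ge t+D(\cls,n')$.
\end{lemma}
\begin{proof}
Take an optimal algorithm and such a mask, and run the algorithm on $H\cup G'$ for a hidden graph $G'\in\cls$ on $U$. Since $U$ is independent in $H$, the graph $H\cup G'$ determines $G'$. The first $t$ answers do not depend on $G'$, and there are at least two choices of $G'$. Hence the algorithm does not halt within $t$ queries, and it makes at most $D(\cls,n)-t$ further ones.

The components of $(H\cup G')[Q]$ are determined by $H$ and the components of $G'[Q\cap U]$. Each further query can thus be simulated by one query to $G'$. This shows that $D(\cls,n')\le D(\cls,|U|)\le D(\cls,n)-t$.
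\end{proof}

We construct masks with an \emph{adversary} of the following kind. It maintains a graph $H$, initially edgeless, and a set of \emph{live} vertices, initially $V$. At any time, it may add edges between live vertices or \emph{retire} live vertices for good. Adding an edge that is already present has no effect. It answers the $i$th query $Q_i$ with the components of $(H\cup K_{L_i})[Q_i]$, where $L_i$ is the live set at the moment of answering. In other words, it pretends that the live vertices form a clique. It may still add edges after its last answer.

\begin{lemma}\label{lem:adversary}
Suppose that an adversary answers $t$ queries, and that in its final graph $H$ each set $Q_i\cap L_i$ lies in one component of $H[Q_i]$. Then $(H,U)$ is a $t$-mask for every $U\subseteq L_t$.
\end{lemma}
\begin{proof}
Every edge added after the $i$th answer lies inside $L_i$. That answer therefore lists the components of $(H\cup K_{L_i})[Q_i]$ for the final graph $H$ as well. By assumption, these are the components of $H[Q_i]$. So $Q_1,\dots,Q_t$ are the queries that the algorithm makes on $H$, and the claim follows from $U\subseteq L_i$.
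\end{proof}

\subsection{Near-Forests}

Our first adversary groups together vertices that have appeared in exactly the same queries. One path through such a group keeps it connected in all of these queries at once.

\begin{lemma}\label{lem:twins}
Let $n\ge2^{16}$, $2\le\ell+1\le n^{1/8}$, and $t=\lfloor(\log n)/4\rfloor$. Every algorithm on $n$ vertices has a $t$-mask $(H,U)$ with the following properties:
\begin{enumerate}
\item $U$ is independent in $H$, and $|U|\ge n/(4\ell+4)$;
\item $H$ has maximum degree at most $3$, and the vertices of $U$ have degree at most $2$;
\item $H\cup G'$ is an $\ell$-near-forest for every $\ell$-near-forest $G'$ on $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta_i=n/(t2^i)$, and note that $2^t\le n^{1/4}$ and $\theta_t\ge n/4^t\ge\sqrt n$. The adversary keeps $L_i$ partitioned into at most $2^i$ \emph{cells}, each of size at least $\theta_i$. Initially, $V$ is the only cell.

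Before answering $Q_i$, it cuts each cell $C$ into $C\cap Q_i$ and $C\setminus Q_i$. Each part of size at least $\theta_i$ becomes a cell, and this includes the larger part. If the other part is nonempty and smaller than $\theta_i$, the adversary adds a path through it, joins one end of the path to a vertex of the larger part, and retires the small part. We call that vertex of the larger part an \emph{anchor}. Fewer than $2^t\le n^{1/4}$ anchors are needed in total, so they can be chosen distinct. Each query retires at most $2^{i-1}\theta_i=n/(2t)$ vertices, and hence $|L_t|\ge n/2$.

After the last answer, the adversary adds a path through each final cell and \emph{marks} the vertices in positions $1,\ell+2,2\ell+3,\dots$ of this path. A final cell $C$ has at least
\[
|C|/(\ell+1)\ge n^{3/8}\ge4n^{1/4}
\]
marked vertices. The adversary then adds one edge between every two final cells, in such a way that these edges form a matching on marked vertices that are not anchors. Let $U$ consist of the marked vertices that are neither matched nor anchors. Fewer than $2n^{1/4}$ vertices of a cell are matched or anchors. So the matching exists, and $U$ contains at least half of the marked vertices. No two marked vertices are consecutive on a path, which gives the first property.

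Each vertex lies on the path through exactly one retired part or final cell. It receives at most one further edge, as an anchor or from the matching, apart from the edge that joins the end of a retired path to its anchor. That end has at most one neighbor on its path. This gives the second property.

To apply Lemma~\ref{lem:adversary}, let $v\in Q_i\cap L_i$. The cell $C$ that contains $v$ at the $i$th answer is a subset of $Q_i$. If $v$ is retired later, then its path and its anchor lie in $C$. By moving to the anchor repeatedly, we walk inside $C$ from $v$ to a final cell contained in $C$. The final cells are connected and pairwise adjacent, so $Q_i\cap L_i$ lies in one component of $H[Q_i]$.

For the third property, observe that two operations preserve being an $\ell$-near-forest. The first adds a vertex of degree at most one. The second joins two vertices by a path with $\ell$ new internal vertices. Indeed, a set that contains all $\ell$ new vertices spans at most $\ell+1$ new edges, and any other set spans no more new edges than it has new vertices. Starting from $G'$, these operations add the other marked vertices with the matching, then the segments between consecutive marked vertices, then the remaining ends of the final paths, and lastly the retired paths in reverse order of retirement. The result is $H\cup G'$.
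\end{proof}

\begin{theorem}\label{thm:near_lb}
For $3\le\ell\le n$, every adaptive deterministic algorithm that reconstructs $\ell$-near-forests makes $\Omega(\log^2n/\log\ell)$ queries in the worst case. In particular, $2$-degenerate graphs require $\Omega(\log^2n)$ queries.
\end{theorem}
\begin{proof}
Let $\cls$ be the class of $\ell$-near-forests. If $\ell+1>n^{1/16}$, the claimed bound is $\Omega(\log n)$, which stars already require. Otherwise $n\ge2^{32}$, and Lemmas~\ref{lem:recursion} and~\ref{lem:twins} give
\[
D(\cls,x)\ge\lfloor(\log n)/8\rfloor+D\big(\cls,\lceil x/(4\ell+4)\rceil\big)\qquad\text{for all }x\ge\sqrt n.
\]
Starting from $x=n$, we can apply this at least $\log n/(2\log(4\ell+4))$ times. The last claim is the case $\ell=3$.
\end{proof}

\subsection{Bounded Maximum Degree}

After $\log n$ queries, there may be no two vertices that have appeared in the same queries. To last longer, the next adversary groups vertices by only a few of their queries at a time, and regroups them repeatedly. In Lemmas~\ref{lem:blocks}, \ref{lem:cover}, \ref{lem:support}, and~\ref{lem:independent}, we fix $r\ge2$ and $s\ge1$ and set
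\[
t=r^2s,\qquad M=(3r^2)^s.
\]
There are at most $(\e t/s)^s\le M$ subsets of $[t]$ of size at most $s$. In particular, $r\le t\le M-1$.

\begin{lemma}\label{lem:blocks}
If $n\ge M$, then every algorithm on $n$ vertices has a $t$-mask $(H,L)$ such that $|L|\ge n/2$ and $H$ has maximum degree at most $20r$.
\end{lemma}
\begin{proof}
The adversary first partitions $V$ into at most $2n/r$ \emph{blocks} of size at most $r$ and makes each block a clique. Every live vertex carries a \emph{tag}, which is a subset of $[t]$ and is initially empty. The live vertices that share a nonempty tag form a \emph{group}. On receiving $Q_i$, the adversary performs four steps.
\begin{enumerate}
\item Let $Z$ be the set of live vertices of degree greater than $16r$. For every group $C$ that meets $Z$, add a path through $C\cap Z$, and extend it by one vertex of $C\setminus Z$ if there is one. Retire $Z$ and answer the query.
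\item In every block that meets $Q_i\cap L_i$, choose one vertex of $Q_i\cap L_i$ as its \emph{leader}. Let $R_i$ be the set of leaders.
\item For every group $C$ such that $C\cap R_i$ and $C\setminus R_i$ are both nonempty, add one edge between these two sets. Insert $i$ into the tag of every leader. This partitions $R_i$ into new groups. Choose one vertex from each new group and add a path through the chosen vertices.
\item For every new group whose tag has size $s$, add a path through the group and reset the tags of its members to the empty set.
\end{enumerate}
After handling $Q_t$, it adds a path through each remaining group. Let $L=L_t$.

\emph{Connectivity.} A group with tag $\tau$ can be created only at query $\max\tau$, and afterwards it only loses members. Let $B_\tau$ be its vertex set at creation. We show that $H[B_\tau]$ is connected, by induction in reverse order of creation.

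The members of the group leave it in batches: in Step~1, in Step~3, in Step~4, or at the very end. A batch that leaves in Step~3 of query $j$ equals $B_{\tau\cup\{j\}}$ and is connected by induction. Every other batch has a path through it. Moreover, each batch except the last is joined by an edge to a vertex that leaves later. Thus $H[B_\tau]$ is connected.

The set $R_i$ is the union of the sets $B_\tau$ with $\max\tau=i$, and Step~3 links these by a path inside $R_i$. Every other vertex of $Q_i\cap L_i$ is adjacent to the leader of its block. By Lemma~\ref{lem:adversary}, $(H,L)$ is a $t$-mask.

\emph{Degrees.} A vertex that is live after Step~1 has degree at most $16r+1$. It gains at most three edges in Step~3 and two in Step~4. It gains at most two more when it is retired or at the very end. All degrees are therefore at most $16r+8\le20r$.

\emph{Size of $L$.} We count the edges. The cliques contribute at most $nr/2$. Step~1 and the final paths contribute at most one edge per vertex, so at most $n$ in total. Step~3 contributes at most two edges per group created, so at most $2M\le2n$. Each vertex on a path of Step~4 has been a leader $s$ times since its tag was last empty. Leaders are chosen at most $2nt/r=2nrs$ times, so Step~4 contributes at most $2nr$ edges. Altogether, $H$ has at most $5nr/2+3n\le4nr$ edges. Every retired vertex has degree greater than $16r$, so at most $n/2$ vertices are retired.
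\end{proof}

\begin{theorem}\label{thm:degree}
For $3\le\Delta<n$, every adaptive deterministic algorithm that reconstructs graphs of maximum degree at most $\Delta$ makes $\Omega(\Delta^2\log n/\log\Delta)$ queries in the worst case.
\end{theorem}
\begin{proof}
If $n<\Delta^2$, this is Fact~\ref{fact:square}. If $\Delta\le40$, take the mask of Lemma~\ref{lem:twins} with $\ell=1$ and distinct $u,v\in U$. Both $H$ and $H+uv$ have maximum degree at most $3$, and the first $\lfloor(\log n)/4\rfloor$ queries do not distinguish them.

Otherwise, let $r=\lfloor(\Delta-1)/20\rfloor\ge2$ and $s=\lfloor\log n/(2\log\Delta)\rfloor\ge1$. Then $M\le\Delta^{2s}\le n$, so Lemma~\ref{lem:blocks} gives a mask $(H,L)$. Since $|L|\ge\Delta^2/2>20r+1$, there are two non-adjacent vertices $u,v\in L$. Both $H$ and $H+uv$ have maximum degree at most $\Delta$, and the first $r^2s$ queries do not distinguish them.
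\end{proof}

For non-adaptive algorithms, a stronger bound follows directly from the gadget of Black et al.~\cite{BMSX} and a theorem of Michel and Scott~\cite{MS}.

\begin{corollary}\label{cor:nonadaptive}
For $3\le\Delta<n$, every non-adaptive deterministic algorithm that reconstructs graphs of maximum degree at most $\Delta$ makes $\Omega(\min\{n^2,\Delta^3\log n/\log\Delta\})$ queries.
\end{corollary}
\begin{proof}
Take two vertices $u,v$ and a set $W$ of $\Delta-1$ other vertices. Let $H$ consist of all edges between $\{u,v\}$ and $W$. A query distinguishes $H$ from $H+uv$ only if it contains $u,v$ and avoids $W$. The algorithm needs such a query for every choice of $u,v,W$. This says that the sets $\{i:v\in Q_i\}$, for $v\in V$, form a $(2,\Delta-1)$-cover-free family. By \cite[Theorem~1.8]{MS}, such a family of $n$ sets has a ground set of size $\Omega(\min\{n^2,\Delta^3\log n/\log\Delta\})$.
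\end{proof}

\subsection{Bounded Degeneracy}

Lemma~\ref{lem:recursion} needs a large independent set. The blocks prevent the graph of Lemma~\ref{lem:blocks} from having one with more than $2n/r$ vertices. We therefore rewire the graph once the queries are known. The first ingredient is a form of the cover-free bound of~\cite{DR,Fur,Rus}, which we prove for completeness.

\begin{lemma}\label{lem:cover}
Let $Q_1,\dots,Q_t$ and $Z$ be vertex sets with $|Z|>2M$. There are $v\in Z$ and $W\subseteq Z\setminus\{v\}$ with $|W|\le2r$ such that every $Q_i$ containing $v$ meets $W$.
\end{lemma}
\begin{proof}
Say that $v\in Z$ \emph{owns} a nonempty set $\tau\subseteq[t]$ of size at most $s$ if $v$ is the only vertex of $Z$ in $\bigcap_{i\in\tau}Q_i$. At most $M$ vertices own a set, so there is a set $Y\subseteq Z$ of $r+1$ vertices that own none. For some $v\in Y$, at most $t/(r+1)\le rs$ indices $i$ satisfy $Q_i\cap Y=\{v\}$. Cut these indices into at most $r$ nonempty sets of size at most $s$. For each of these sets $\tau$, choose a vertex of $Z\setminus\{v\}$ in $\bigcap_{i\in\tau}Q_i$. The chosen vertices together with $Y\setminus\{v\}$ form $W$.
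\end{proof}

We say that a graph \emph{peels to $U$ with degree $p$} if $U$ is independent and the vertices outside $U$ can be deleted one at a time so that each has degree at most $p$ when it is deleted.

\begin{lemma}\label{lem:support}
Let $Q_1,\dots,Q_t\subseteq L$, where $|L|\ge32M^3$. There are a set $U\subseteq L$ with $|U|\ge|L|/32$ and a graph $F$ on $L$ such that $F$ peels to $U$ with degree $5r$ and each $Q_i\cap U$ lies in one component of $F[Q_i]$.
\end{lemma}
\begin{proof}
\emph{Choosing $U$.} Reserve $\min\{|Q_i|,2M^2\}$ vertices of each $Q_i$, and let $S$ be the set of reserved vertices. Then $|S|\le2M^3$. We will choose $U$ disjoint from $S$, so every $Q_i$ that meets $U$ will have at least $2M^2$ vertices outside $U$.

Let $b=\lfloor|L\setminus S|/(2r)\rfloor$. Order $L\setminus S$ uniformly at random, and cut its first $2br$ vertices into consecutive sets $A_1,B_1,\dots,A_b,B_b$ of size $r$. Call an index $i$ \emph{residual} for $v\in A_j$ if $v\in Q_i$ and $Q_i\cap B_j=\emptyset$. The vertex in a fixed position of $A_j$ and the $r$ vertices of $B_j$ are exchangeable, so $i$ is residual for that vertex with probability at most $1/(r+1)$. We can therefore fix an order in which the vertices of $\bigcup_jA_j$ have on average at most $rs$ residual indices.

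Let $X$ be the set of those vertices that have at most $2rs$ residual indices. Then $|X|\ge br/2$. Cut the residual indices of each $v\in X$ into at most $2r$ nonempty sets of size at most $s$, called the \emph{pieces} of $v$. For every piece $\tau$ that occurs, let $X_\tau$ be the set of vertices that have $\tau$ as a piece. There are at most $M$ such sets, and $X_\tau\subseteq Q_i$ for all $i\in\tau$.

Let $U_0$ contain each vertex of $X$ independently with probability $1/4$. Call $X_\tau$ \emph{crowded} if more than half of it lies in $U_0$. By Chebyshev's inequality, this has probability at most $3/|X_\tau|$. Obtain $U$ from $U_0$ by removing all vertices of crowded sets. The expected size of $U$ is at least $|X|/4-3M$, so we can fix an outcome with
\[
|U|\ge\frac{br}{8}-3M\ge\frac{|L|-2M^3-2r}{16}-3M\ge\frac{|L|}{16}-M^3\ge\frac{|L|}{32}.
\]
By construction, $U$ contains at most half of every $X_\tau$.

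\emph{Edges at $U$.} Join each $u\in U\cap A_j$ to all of $B_j$. For each $\tau$, add a matching from $X_\tau\cap U$ into $X_\tau\setminus U$ that covers $X_\tau\cap U$. Each of these edges has exactly one end in $U$, and each vertex outside $U$ receives at most $2r$ of them. Every $u\in U\cap Q_i$ now has a neighbor in $Q_i\setminus U$. This neighbor lies in $B_j$ if $i$ is not residual for $u$, and otherwise it is the partner of $u$ for the piece that contains $i$.

\emph{Edges outside $U$.} Start with $Z=L\setminus U$. While $|Z|>2M$, take $v$ and $W$ from Lemma~\ref{lem:cover}, join $v$ to all of $W$, and remove $v$ from $Z$. Let $C$ be the final set $Z$. A removed vertex of $Q_i$ has a neighbor in $Q_i$ that is removed later or belongs to $C$. Hence every vertex of $Q_i\setminus U$ is connected, inside $Q_i$, to a vertex of $Q_i\cap C$.

For each $Q_i$ that meets $U$, list the vertices of $Q_i\cap C$. Join every two consecutive ones to a common vertex of $Q_i\setminus(U\cup C)$ that has not been used for this purpose before. This is possible because fewer than $2Mt$ vertices are used in total, while $|Q_i\setminus(U\cup C)|\ge2M^2-2M\ge2Mt$. This completes $F$, and $F[Q_i]$ is connected whenever $Q_i$ meets $U$.

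\emph{Peeling.} Delete the vertices of $L\setminus(U\cup C)$ in the order in which they left $Z$. When such a vertex is deleted, it has at most $2r$ neighbors in $U$, at most $2r$ in its own set $W$, and at most two further neighbors in $C$. The total is at most $4r+2\le5r$. Afterwards, each vertex of $C$ has only its at most $2r$ neighbors in $U$, and can be deleted too.
\end{proof}

\begin{lemma}\label{lem:independent}
If $n\ge64M^3$, then every algorithm on $n$ vertices has a $t$-mask $(H,U)$ such that $|U|\ge n/64$ and $H$ peels to $U$ with degree $25r$.
\end{lemma}
\begin{proof}
Let $(H_0,L)$ be the mask of Lemma~\ref{lem:blocks}, and let $Q_1,\dots,Q_t$ be the queries made on $H_0$. Apply Lemma~\ref{lem:support} to the sets $Q_i\cap L$ to obtain $U$ and $F$. Let $H$ be $H_0\cup F$ with all edges inside $U$ removed. Since $H_0$ has maximum degree at most $20r$, the graph $H$ peels to $U$ with degree $25r$.

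We have $F\subseteq H$, so $Q_i\cap U$ lies in one component of $H[Q_i]$. Thus $H$ gives the same answer to $Q_i$ as $H\cup K_U=H_0\cup F\cup K_U$. The latter graph arises from $H_0$ by adding edges inside $L$, so it gives the same answer as $H_0$. Consequently, $Q_1,\dots,Q_t$ are also the queries made on $H$, and $(H,U)$ is a $t$-mask.
\end{proof}

Lemma~\ref{lem:independent} requires $r$ to be at most a small power of $n$. For larger degeneracy, we use an entropy argument instead.

\begin{lemma}\label{lem:large}
For $n^{1/12}\le d\le n/2$, reconstructing $d$-degenerate graphs takes $\Omega(d^2\log(n/d))$ queries.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:square}, we may assume that $n/d\ge16$. Let $q=\lfloor d/3\rfloor$, $N=\lfloor n/(2q)\rfloor\ge n/d$, and $g=\lfloor N^{1/4}\rfloor\ge2$. Take disjoint cliques $A_1,\dots,A_g,B_1,\dots,B_N$ of size $q$, and leave the other vertices isolated. Obtain $G$ by making each pair between $A=\bigcup_aA_a$ and $B=\bigcup_jB_j$ an edge independently with probability $1/g$. There are $Nq^2g$ such pairs, so the entropy of $G$ is at least $Nq^2\log g$.

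By the Chernoff bound, with probability at least $1-n\e^{-q/3}$ every vertex of $B$ has at most $2q$ neighbors in $A$, and then $G$ is $d$-degenerate. Take an algorithm that reconstructs $d$-degenerate graphs with at most $T$ queries, and run it on $G$ for $T$ queries. Given the answers, the entropy of $G$ is at most $1+n^3\e^{-q/3}$, which is at most $2$ for large $n$.

We reveal each answer in $N$ steps. For a query $Q$, start with the partition of $A\cap Q$ into the nonempty sets $A_a\cap Q$. In step $j$, reveal which of the current parts have an edge to $B_j\cap Q$, and merge those parts. The revealed data determine the answer to $Q$.

Each revealed item states that a certain set of pairs contains an edge, or that it contains none. Call a pair between $A$ and $B$ \emph{open} if it has not been in a set of the second kind. Turning open pairs into edges preserves everything revealed so far. Hence, conditioned on the history, any two open pairs are both edges with probability at least $1/g^2$.

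If the open pairs at $B_j\cap Q$ reach at most one current part, then step $j$ has at most two possible outcomes. Otherwise it has at most $2^g$ outcomes, and it merges parts with probability at least $1/g^2$. Fewer than $g$ steps of a query merge parts, so the expected number of steps of this second type is at most $g^3$ per query. By the chain rule, the entropy of all revealed data is at most $T(N+g^4)\le2TN$. Therefore $2TN\ge Nq^2\log g-2$, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:degeneracy}
For $2\le d\le n/2$, every adaptive deterministic algorithm that reconstructs $d$-degenerate graphs makes
\[
\Omega\left(\frac{d^2\log n\,\log(n/d)}{\log d}\right)
\]
queries in the worst case. For $d\le\sqrt n$, this is $\Omega(d^2\log^2n/\log d)$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:near_lb} covers $d<50$, and Lemma~\ref{lem:large} covers $d\ge n^{1/12}$. In the remaining case, let $r=\lfloor d/25\rfloor\ge2$ and $s=\lfloor\log n/(12\log d)\rfloor\ge1$. Then $4M\le(12r^2)^s\le d^{2s}\le n^{1/6}$, so $64M^3\le\sqrt n$.

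Let $\cls$ be the class of $d$-degenerate graphs. If $H$ peels to $U$ with degree $25r\le d$ and $G'\in\cls$ is a graph on $U$, then $H\cup G'\in\cls$. Lemmas~\ref{lem:recursion} and~\ref{lem:independent} thus give
\[
D(\cls,x)\ge r^2s+D\big(\cls,\lceil x/64\rceil\big)\qquad\text{for all }x\ge\sqrt n.
\]
Starting from $x=n$, we can apply this at least $(\log n)/12$ times. Hence
\[
D(\cls,n)\ge r^2s(\log n)/12=\Omega(d^2\log^2n/\log d).\qedhere
\]
\end{proof}

\section{Conclusions}

Deterministic reconstruction with a CC oracle takes $\Theta(\log n)$ queries for forests and for every fixed maximum degree $\Delta\ge3$, but $\Theta(\log^2n)$ queries for every fixed degeneracy $d\ge2$. The lower bounds also hold for any oracle that one CC query can simulate. An example is the oracle suggested in~\cite{HP} that returns one vertex of each component.

When the parameters grow, a factor of at most $\OO(\log d)$ or $\OO(\log\Delta)$ remains between our upper and lower bounds. It comes from counting the subsets of $[t]$ of size at most $s$. The same count is behind the long-standing logarithmic gap for cover-free families~\cite{Fur,MS}, and we do not know whether our gap can be closed independently of that one.

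Finally, our masks may contain large clique minors, so they do not apply to planar graphs, which motivated the degeneracy bound in~\cite{HP}. It would be interesting to know whether planar graphs can be reconstructed deterministically with $o(\log^2n)$ queries.

\begin{thebibliography}{99}

\bibitem{AC}
D.~Angluin and J.~Chen.
Learning a hidden graph using $O(\log n)$ queries per edge.
\emph{J. Comput. Syst. Sci.}, 74(4):546--556, 2008.

\bibitem{BMSX}
H.~Black, A.~Mazumdar, B.~Saha, and Y.~Xu.
Optimal graph reconstruction by counting connected components in induced subgraphs.
In \emph{COLT 2025}, PMLR 291, pages 315--343, 2025.

\bibitem{DGV}
A.~De~Bonis, L.~G\c{a}sieniec, and U.~Vaccaro.
Optimal two-stage algorithms for group testing problems.
\emph{SIAM J. Comput.}, 34(5):1253--1270, 2005.

\bibitem{DR}
A.~G. D'yachkov and V.~V. Rykov.
Bounds on the length of disjunctive codes.
\emph{Probl. Inf. Transm.}, 18(3):166--171, 1982.

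\bibitem{Fur}
Z.~F\"uredi.
On $r$-cover-free families.
\emph{J. Combin. Theory Ser. A}, 73(1):172--173, 1996.

\bibitem{GK}
V.~Grebinski and G.~Kucherov.
Optimal reconstruction of graphs under the additive model.
\emph{Algorithmica}, 28(1):104--124, 2000.

\bibitem{HP}
J.~Harviainen and P.~Parviainen.
Graph reconstruction with a connected components oracle.
arXiv:2509.05002, 2025.

\bibitem{KMZ}
S.~Kannan, C.~Mathieu, and H.~Zhou.
Graph reconstruction and verification.
\emph{ACM Trans. Algorithms}, 14(4):40:1--40:30, 2018.

\bibitem{KOT}
C.~Konrad, C.~O'Sullivan, and V.~Traistaru.
Graph reconstruction via MIS queries.
In \emph{ITCS 2025}, LIPIcs 325, pages 66:1--66:19, 2025.

\bibitem{MS}
L.~Michel and A.~Scott.
Lower bounds for graph reconstruction with maximal independent set queries.
\emph{Theor. Comput. Sci.}, 1034:115121, 2025. Theorem numbers refer to arXiv:2404.03472.

\bibitem{RS}
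R.~Raman and K.~Singh.
On hypergraph supports.
In \emph{EUROCOMB'23}, 2023.

\bibitem{Rus}
M.~Ruszink\'o.
On the upper bound of the size of the $r$-cover-free families.
\emph{J. Combin. Theory Ser. A}, 66(2):302--310, 1994.

\end{thebibliography}

\end{document}
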